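# FROZEN MIXTURES OF MANY POLICIES: HOW CLASS SIZE AND HORIZON DETERMINE IMITATION LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case cumulative squared trajectory Hellinger loss of Bayesian per-step mixing with weights frozen during each episode. For $M$ stochastic candidates besides the expert and horizon $H$, its order is
$$\min\bigl\{H\log(M+1),\ M\bigl(1+(\log^\star H-\log^\star M)_+\bigr)\bigr\},$$
uniformly in both parameters. This extends a recent iterated-logarithm law from two policies to all finite classes and settles the question of the uniform order. Neither of the previous general bounds was tight. We also find the leading constant and the order of the next term. Two policies cost $\log^\star H+O(1)$, whereas every fixed $M\ge2$ costs $M\log^\star H+\Theta(\sqrt{\log^\star H})$. The square-root term appears because one candidate can steer the learner away from evidence against another. These laws extend to batch updates. For a deterministic expert, the same order and leading constant govern cumulative return gaps.

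## 1 INTRODUCTION

An imitation learner that mixes its candidates at every step, and revises their weights only between episodes, can fail repeatedly because of a single wrong candidate. Each failure cuts off the labels that would have discredited that candidate. How much loss can a whole class of wrong candidates cause?

Querying an expert on the learner's own states goes back to DAgger (Ross et al., 2011). Likelihood-weighted per-step mixtures are deployed by STAGGER (Li & Zhang, 2025) and in on-policy distillation (Sriraman et al., 2026). The closest work is Anonymous (2026), which identified the feedback mechanism above. Its main theorem places the worst-case cumulative Hellinger loss for two policies between $\frac18\log^\star H$ and $56(1+\log^\star H)$. For $M$ non-experts, its bounds match when $M\ge H^2$ and when $\log^\star H$ is at least about $2\log^\star M$. It leaves the uniform order open.

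Candidates interact in three ways that a two-policy class cannot exhibit. They share one unit of weight, so a large class skips the first $\log^\star M$ levels of the exponential tower that produces the iterated logarithm. Stochastic labels can also arrange their weights geometrically, so that each elimination exposes another candidate of weight about $1/H$. Finally, a candidate that is hard to refute can make the learner visit an informative region slightly less often than the expert does. These three effects account for the worst case.

We make three contributions.

1. **The law for every class size.** We give matching bounds for all $M$ and $H$ (Theorem 1). They lower the known upper bound at $M=H$ and raise the known lower bound at $M\approx H\log H$, each by an unbounded factor.

2. **The leading constant and the second-order term.** To first order, each wrong candidate costs exactly one unit per tower level. For two policies this is accurate up to an additive constant, at every number of rounds. Larger classes pay a square-root correction whose order we determine (Theorem 2).

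3. **Update timing and returns.** Under batch updates, the refresh interval replaces the horizon (Theorem 3). With a deterministic expert and arbitrary stochastic candidates, cumulative return gaps obey a matching law (Theorem 4).

## 2 PROBLEM SETUP

We use the Bayesian protocol of Anonymous (2026). A Markov decision process (MDP) has horizon $H$, finitely many actions, and countably many states, which record the time. The class is $\Pi=\{\pi^0,\pi^1,\dots,\pi^M\}$, where $\pi^0=\pi^\star$ is the expert and $M\ge1$. Put $B=M+1$.

The weights $w_1$ are uniform. Throughout round $t$ the learner follows
$$\mu_t(\cdot\mid s)=\sum_{i=0}^M w_t(i)\,\pi^i(\cdot\mid s).$$
Every visited state $s_h$ receives an independent label $a'_h\sim\pi^\star(\cdot\mid s_h)$. After the episode, $w_{t+1}(i)\propto w_t(i)\prod_h\pi^i(a'_h\mid s_h)$. The *odds* of candidate $i$ are $r_t(i)=w_t(i)/w_t(0)$.

Let $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Let $P_t$ be the law of the learner's state-action trajectory in round $t$, given the earlier rounds. The loss of that round is $\ell_t=\mathsf h^2(P^{\pi^\star},P_t)$. Define
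$$\mathrm{CUM}_M(n,H)=\sup\sum_{t=1}^n\mathbb E\,\ell_t,\qquad \mathcal C_M(H)=\sup_{n\ge1}\mathrm{CUM}_M(n,H),$$
where the first supremum is over MDPs and classes.

Logarithms are natural, and $\log^\star x=\min\{j\ge0:\log^{\circ j}x<1\}$. Thus $\log^\star$ is nondecreasing, $\log^\star1=1$, and $\log^\star e^x=1+\log^\star x$ for $x\ge0$. Our laws involve
$$\Delta_H=(\log^\star H-\log^\star M)_+,\qquad \Gamma_H=\min\{H\log B,\ M(1+\Delta_H)\}.$$

## 3 HOW CLASS SIZE AND HORIZON INTERACT

Does every wrong candidate pay for a full tower of height $\log^\star H$? Theorem 13 of Anonymous (2026) gives
$$\max\Bigl\{\frac{A_H(M)}{16},\ \frac{\log^\star H}{8},\ \frac78M\bigl(\log^\star H-\log^\star(16B)-1\bigr)_+\Bigr\}\le\mathcal C_M(H)\le\min\{56M(1+\log^\star H),\ 11H\log B\},$$
where $A_H(M)=\min\{H,M\}\bigl(1+\log\frac{M}{\min\{H,M\}}\bigr)$ is the order for deterministic classes. The true order differs from both sides.

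**Theorem 1 (Uniform law for finite classes).** *For all integers $M,H\ge1$,*
$$\tfrac1{288}\,\Gamma_H\ \le\ \mathcal C_M(H)\ \le\ 70\,\Gamma_H .$$

At $M=H$, the case singled out as open in that paper, the loss is $\Theta(H)$ with no iterated logarithm. It remains linear in $M$ until $M$ is about $H\log H$. At that point it is $\Theta(H\log H)$, while $A_H(M)=\Theta(H\log\log H)$. Stochastic candidates therefore cost more than deterministic ones even where the tower contributes nothing.

The lower bound in this range uses a state that the learner can reach only once. Its label turns the uniform prior into a geometric sequence of weights. For the upper bound, each candidate has a threshold that is exponentiated whenever one episode collects more evidence against it than the threshold. This happens at most $\Delta_H+2$ times per candidate on every learning history. All evidence below the thresholds costs $O(M)$ in total.

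### 3.1 What does one level of the tower cost?

For two policies, the earlier bounds leave the coefficient of $\log^\star H$ between $7/8$ and $56$. It equals one.

**Theorem 2 (Sharp iterated-logarithm law).**

*(a) For all $n,H\ge1$,*
$$\min\{n,\log^\star H\}-4\ \le\ \mathrm{CUM}_1(n,H)\ \le\ \min\{n,\ \log^\star H+18\}.$$

*(b) There are absolute constants $c,C>0$ such that, for all $M,H\ge1$,*
$$c\sqrt{M\Delta_H\log M}-CM\ \le\ \mathcal C_M(H)-M\Delta_H\ \le\ 12\sqrt{M\Delta_H\log M}+CM .$$

Thus $\mathcal C_M(H)/(M\Delta_H)\to1$ as $\Delta_H\to\infty$, uniformly in $M$. The excess over $M\log^\star H$ is bounded for two policies. For three policies it is already unbounded:
$$\mathcal C_2(H)=2\log^\star H+\Theta\bigl(\sqrt{\log^\star H}\bigr).$$

To see where the correction comes from, consider a region in which the learner almost surely fails. If the expert enters it with probability $p$ and the learner with probability $q$, it contributes about $\sqrt{pq}$ to the loss but supplies evidence only at rate $q$. Other candidates can make $q$ smaller than $p$ by a relative amount $\xi$, at a cost of order $\xi^2$ in log-odds per round. Spreading a log-odds budget of $\log M$ over $M\Delta_H$ rounds gives the square-root term. The upper bound shows that no other interaction costs more in order.

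Appendix B gives the constructions, and Appendix C proves the upper bounds.

## 4 UPDATE TIMING AND RETURN GAPS

### 4.1 Does refreshing the weights change the law?

Divide each episode into consecutive batches of length $L$, the last possibly shorter, and update the posterior after each batch. The law $P_t$ now averages over the labels received within round $t$. Write $\mathrm{CUM}_M(n,H;L)$ and $\mathcal C_M(H;L)$ for the resulting worst cases.

**Theorem 3 (Batch law for finite classes).** *For all $1\le L\le H$, Theorems 1 and 2 hold for $\mathcal C_M(H;L)$ and $\mathrm{CUM}_1(n,H;L)$, with the same constants and with $\Gamma_L,\Delta_L,\log^\star L$ in place of $\Gamma_H,\Delta_H,\log^\star H$.*

Frequent updates matter much more for large classes than for two policies. The loss is linear in $L$ until $L$ reaches $M/\log B$.

### 4.2 When does the law control returns?

Assume that every trajectory has total reward in $[0,1]$, and let $J$ denote expected return. Anonymous (2026, Appendix B.7) shows that cumulative return gaps admit no uniform bound, using a randomized expert. Randomization of the other candidates is not an obstacle. Let $\mathcal R_M(H)$ be the supremum of $\sum_{t\le n}\mathbb E[J(\pi^\star)-J(\mu_t)]$ over $n$, MDPs, and stochastic classes whose expert is deterministic.

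**Theorem 4 (Return law for deterministic experts).** *For all $M,H\ge1$,*
$$\tfrac1{288}\Gamma_H\le\mathcal R_M(H)\le24\,\Gamma_H,\qquad M(\Delta_H-3)\le\mathcal R_M(H)\le M(\Delta_H+24).$$

There is no square-root correction here, because a failure is charged with the learner's own probability of reaching it.

## 5 CONCLUSION

Frozen mixing costs the smaller of two budgets: $H\log B$, and a per-candidate charge that counts the tower levels between $M$ and $H$. Each level costs one unit to first order. Interaction among candidates raises the order for moderately large classes and adds a square-root term for very long episodes. Appendix D lists the questions that remain.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Appendices B and C prove every theorem from standard facts about martingales and divergences. No claim depends on an experiment or on a result of Anonymous (2026).

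## A PROTOCOL DISTINCTIONS AND RELATED WORK

Table 1 compares the bounds for frozen per-step mixing.

| Class size | Anonymous (2026) | This paper |
|---|---|---|
| $M=1$ | $\Theta(\log^\star H)$ | $\log^\star H+O(1)$ |
| Fixed $M\ge2$ | $\Theta(\log^\star H)$ | $M\log^\star H+\Theta(\sqrt{\log^\star H})$ |
| $M=H$ | $\Omega(H)$ and $O(H\log^\star H)$ | $\Theta(H)$ |
| $M=\lceil H\log H\rceil$ | $\Omega(H\log\log H)$ and $O(H\log H)$ | $\Theta(H\log H)$ |
| $M\ge H^2$ | $\Theta(H\log M)$ | $\Theta(H\log M)$ |

Table 1: Worst-case cumulative trajectory Hellinger loss as $H\to\infty$.

Other protocols avoid the horizon. Foster et al. (2024a) show this for log-loss behavior cloning from expert trajectories. Liu et al. (2026) show it for on-policy learning when the teacher reveals its action distribution. Under the sampled labels used here, Lee et al. (2026, Theorem 4 and its proof) bound the cumulative loss by $240\log B$, using square-root likelihood weights and one policy draw per episode. Our results describe what frozen per-step mixing pays under that same feedback. They are not minimax lower bounds over all learners.

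Several ingredients come from Anonymous (2026): the absorbing-failure construction and its copies across contexts, the use of immediately eliminated policies and rare contexts, the supermartingale for square-root odds, and the tower scale. Its entropy argument, which adapts Bayesian sequence prediction (Hutter, 2003), gives the $H\log B$ branch of our upper bound. The potential $\log\sum_i\sqrt{r(i)}$ is standard for tempered posteriors (Zhang, 2006).

Bounding a distance between path laws by a stopped Hellinger process is classical (Kabanov et al., 1986; Dzhaparidze & Valkeila, 1990). Lemma 11(a) is the approximate chain rule of Jayram (2009) and Foster et al. (2024b), for which we include a short proof. Lemma 11(c) uses the domination argument of Lenglart (1977). The new ingredients are the constructions in Propositions 7 and 8, the threshold accounting in Lemma 9, and the use of Lemmas 10 and 11 to charge each threshold crossing with coefficient one.

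## B CONSTRUCTIONS ATTAINING THE LAWS

All constructions have two actions and an absorbing sink where every policy plays $0$. Policies that would otherwise coincide are made distinct at an unreachable state. Losses are nonnegative, so the infinite-round loss of any instance is a lower bound on $\mathcal C_M(H)$.

A *corridor* of length $m$ for candidate $i$ is a path of $m$ states. Action $0$ advances along the path. Action $1$, or the end of the path, leads to the sink. Every policy other than $i$, including the expert, plays $0$. Candidate $i$ plays $1$ with probability $\theta$. The corridor is *hard* if $\theta=1$ and *soft* if $\theta=\frac12$. Given entry in round $t$, the squared Hellinger distance between the expert's and the learner's continuations is
$$g_t(i)=1-\bigl(1-\theta w_t(i)\bigr)^{m/2}.\tag{1}$$
Entering a hard corridor eliminates candidate $i$. Each label in a soft corridor halves its odds.

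The initial state has the same law under the expert and the learner. Hence $\ell_t$ is the average, over the initial state, of the conditional loss given that state.

### B.1 Each tower level costs one unit

To obtain leading constant one, an unusually long visit must cost only a few tower levels in expectation. Let $z_t(i)$ count the labels collected in corridor $i$ before round $t$.

**Lemma 5 (Deficit of a soft corridor).** *Let candidate $i$ have a soft corridor of length $m$, entered in rounds $t_0<t_1<\cdots$. Let $u\ge2$ and $n\le\infty$, and suppose that $w_t(i)\ge2^{-z_t(i)}/u$ in every round $t\le n$. For each integer $k\le\log^\star m-\log^\star(8u^3)$,*
$$\mathbb E\sum_{j<k:\ t_j\le n}\bigl(1-g_{t_j}(i)\bigr)\le1.$$

*Proof.* Consider only entries that occur by round $n$. Put $x_j=2u\,2^{z_{t_j}(i)}$. During entry $j$, the failure probability per step is at least $1/x_j$. The number $G_j$ of corridor labels in that entry therefore has conditional mean at most $x_j$. Also
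$$x_{j+1}=x_j2^{G_j},\qquad 1-g_{t_j}(i)\le e^{-m/(2x_j)}.$$

Define $X_0=2u$ and $X_{j+1}=\exp(X_j^3/3)$. For $X\ge4$ we have $4X\le X2^{X^2}\le e^{X^2}\le e^{X^3/3}$. In particular, $X_j\ge4^{j+1}$.

Fix an integer $p\ge0$, so that $x_0\le X_p$. If $x_j\le X_{j+p}$, then $x_j2^{G_j}>X_{j+p+1}$ requires $G_j>X_{j+p}^2$. By Markov's inequality, this has conditional probability at most $1/X_{j+p}$. Let $K$ be the least $p$ such that $x_j\le X_{j+p}$ at every entry. A union bound over the first violation gives $\mathbb P(K>p)\le\sum_{j\ge0}1/X_{j+p}$. Summing over $p$,
$$\mathbb EK\le\sum_{j\ge0}(j+1)4^{-(j+1)}=\tfrac49 .$$

Since $X_{j+1}^3=\exp(X_j^3)$, each $j<k$ satisfies $\log^\star(X_j^3)=\log^\star(8u^3)+j<\log^\star m$, and hence $X_j^3<m$. At most $K$ indices $j<k$ have $j+K\ge k$, and each contributes at most one. Every other index contributes at most $\exp(-X_{j+K}^2/2)\le1/X_{j+K}$, and these terms sum to at most $\frac13$. The expected total is at most $\frac49+\frac13<1$. □

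**Proposition 6 (Towers with coefficient one).** *For all $M,H,n\ge1$, we have $\mathcal C_M(H)\ge M(\Delta_H-3)$ and $\mathrm{CUM}_1(n,H)\ge\min\{n,\log^\star H\}-4$.*

*Proof.* Give every non-expert a soft corridor of length $H$, and start at the entrance of a uniformly chosen corridor. The odds are $r_t(i)=2^{-z_t(i)}\le1$, so Lemma 5 applies with $u=B$.

We have $\log^\star(8B^3)\le\log^\star M+2$. For $M=1$ both sides equal $3$, and for $M\ge2$ this follows from $8B^3\le e^{e^M}$. We may therefore take $k=\Delta_H-2$. Both claims are trivial unless $k\ge1$. Every corridor is entered infinitely often, and its first $k$ entries contribute at least $k-1$ in expectation. This proves the first claim.

For $M=1$, every round is an entry. Taking $k=\min\{n,\log^\star H-3\}$ proves the second. □

### B.2 One label can create a geometric ladder

With equal weights, only the last $O(H)$ eliminations have constant loss. With geometrically decreasing weights, about $H\log H$ of them do. The state that creates these weights must then become unreachable, since further labels there would change them again.

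**Proposition 7 (Geometric ladder).** *For all $M,H\ge1$, we have $\mathcal C_M(H)\ge\frac1{72}\min\{M,H\log B\}$.*

*Proof. Very small and very large classes.* We first use the deterministic instance of Anonymous (2026), which starts uniformly in one of $M$ hard corridors of length $H$. By (1), its total loss is
$$\sum_{j=2}^B\bigl[1-(1-1/j)^{H/2}\bigr].$$
The first term exceeds $\frac14$, which settles $M\le2$. For $j>H$, the $j$th term is at least $1-e^{-H/(2j)}\ge H/(4j)$. If $B\ge(H+1)^2$, the sum is therefore at least $\frac H4\log\frac B{H+1}\ge\frac H8\log B$.

*The remaining classes.* Now $M\ge3$ and $B<(H+1)^2$. Hence $H\ge2$ and $\log B\le4\log H$. Put
$$N=\min\{\lfloor M/2\rfloor,\lceil H\log H\rceil\},\qquad \rho_i=(1+1/H)^{-(i-1)}\quad(1\le i\le N).$$
Then $N\ge\frac14\min\{M,H\log B\}$. Candidates $1,\dots,N$ form the ladder. Call the other $M-N$ non-experts *keys*.

The initial states are $0,1,\dots,N$, with probabilities proportional to $1,\eta,\dots,\eta^N$, where $0<\eta<1$. State $i\ge1$ is the entrance of a hard corridor of length $H$ for candidate $i$.

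At state $0$, keys play $1$ and all other policies play $0$. Action $0$ leads to the sink, and action $1$ leads to a calibration state. There, ladder candidate $i$ plays $0$ with probability $\rho_i$, while the expert and the keys play $0$. Both actions then lead to the sink.

With probability at least $(1-\eta)^{N+1}$, the first visits to the initial states occur in the order $0,1,\dots,N$. This event depends only on the sequence of initial states. Given the event, the first round reaches the calibration state with probability $(M-N)/B\ge\frac13$. Suppose that it does.

The first round then eliminates all keys and sets the odds of ladder candidate $i$ to $\rho_i$. No surviving policy plays $1$ at state $0$, so the calibration state is never reached again. At the first entry to corridor $i$, the surviving non-experts are $i,\dots,N$, with unchanged odds. Since $i-1\le H\log H$, we have $\rho_i\ge1/H$. Also $\sum_{j\ge i}\rho_j\le(H+1)\rho_i$. Therefore
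$$w_t(i)=\frac{\rho_i}{1+\sum_{j\ge i}\rho_j}\ge\frac1{2H+1},\qquad g_t(i)\ge1-e^{-H/(4H+2)}\ge1-e^{-1/5}>\tfrac16 .$$
The expected total loss is at least $(1-\eta)^{N+1}N/18$. Let $\eta\downarrow0$. □

### B.3 One candidate can delay evidence against another

**Proposition 8 (Second-order lower bound).** *There are absolute constants $c,C>0$ such that $\mathcal C_M(H)\ge M\Delta_H+c\sqrt{M\Delta_H\log M}-CM$ for all $M,H\ge1$.*

*Proof.* Write $\Delta=\Delta_H$, and let $C_0$ be a sufficiently large absolute constant. If $M=1$ or $\Delta<C_0M/\log M$, the square root is at most $\sqrt{C_0}\,M$, and Proposition 6 suffices. Otherwise, $\log M\le\sqrt M$ gives
$$\Delta\ge C_0,\qquad \Delta\ge C_0\log M,\qquad M\le\Delta^2 .$$
Set
$$N=\lfloor M\Delta/40\rfloor\ge M\Delta/80,\qquad \xi=\sqrt{\frac{\log M}{16N}}\le\frac14,\qquad n=4M^2\Delta^3 .$$

*The instance.* Call $\lfloor M/2\rfloor$ of the non-experts *decoys* and the others *targets*. Every non-expert has a soft corridor of length $H-1$. Each episode starts at a gate. There the expert and the targets play $0$ with probability $\frac12$, and the decoys play $0$ with probability $\frac12-\xi$.

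Action $1$ at the gate leads to the sink. Action $0$ leads to corridor $i$ with probability $\nu_i$. Each decoy has $\nu_i=1/(M^2\Delta)$. The targets share the remaining mass equally. That mass is at least $\frac12$, so each target has $1/(2M)\le\nu_i\le2/M$.

Let $W_t$ be the total weight of the decoys. The learner passes the gate with probability $q_t=\frac12-\xi W_t\in[\frac14,\frac12]$. Computing the affinity gives
$$\ell_t=1-\sqrt{\tfrac{1-q_t}2}-\sqrt{\tfrac{q_t}2}\sum_i\nu_i\bigl(1-g_t(i)\bigr)\ \ge\ \sqrt{\tfrac{q_t}2}\sum_i\nu_ig_t(i)\ \ge\ (1+\xi W_t)\sum_iq_t\nu_i\,g_t(i).\tag{2}$$
The last step uses $(1-2x)^{-1/2}\ge1+x$. Note that $q_t\nu_i$ is the conditional probability that the learner enters corridor $i$.

*The towers survive the gate.* Let $\gamma_t$ be the decoys' likelihood ratio on the gate labels before round $t$. It is a product of $t-1$ independent factors, each uniform on $\{1-2\xi,1+2\xi\}\subset[\frac12,2]$. A target has odds $2^{-z_t(i)}$, and a decoy has odds $\gamma_t2^{-z_t(i)}$. Lemma 5 thus applies through round $n$ with $u=2^nB$.

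For large $C_0$, we have $8u^3\le e^{4n}$ and $4n\le16\Delta^7\le e^\Delta$. Hence $\log^\star(8u^3)\le\log^\star\Delta+2$. Since $\log^\star(H-1)\ge\log^\star H-1$, we may take
$$k=\Delta+\log^\star M-\log^\star\Delta-3\ \in\ [\Delta/2,\Delta].$$

Let $\mathcal V$ be the set of rounds $t\le n$ in which the learner makes one of its first $k$ entries to some corridor. By (2), Lemma 5, and $1+\xi W_t\le2$,
$$\sum_{t\le n}\mathbb E\ell_t\ \ge\ \mathbb E|\mathcal V|+\xi\,\mathbb E\sum_{t\in\mathcal V}W_t-2M.\tag{3}$$
In every round, each corridor is entered with conditional probability at least $1/(4M^2\Delta)$. The expected time of its $k$th entry is at most $4kM^2\Delta\le n/k$. That entry occurs by round $n$ with probability at least $1-1/k$, so $\mathbb E|\mathcal V|\ge M(k-1)$.

*The decoys retain weight.* Fix a target $i$ and a round $t$ with $N<t\le2N$. Consider four events determined before round $t$.

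1. No decoy corridor has been entered. This fails with probability at most $2N/(2M\Delta)\le\frac1{40}$.

2. We have $\gamma_t\ge1/(10M)$. Since $\mathbb E\gamma_t^{-1}=(1-4\xi^2)^{-(t-1)}\le e^{16\xi^2N}=M$, this fails with probability at most $\frac1{10}$.

3. The target odds sum to at most one. A target's odds never increase, and each round at least halves them with conditional probability at least $1/(8M)$. Their expected sum is at most $Me^{-N/(16M)}\le\frac1{10}$ for large $C_0$. So this fails with probability at most $\frac1{10}$.

4. Corridor $i$ has been entered fewer than $k$ times. The expected number of entries is at most $2N/M\le k/10$, so this fails with probability at most $\frac1{10}$.

All four events hold with probability at least $\frac12$. When they do, the decoy odds sum to at least $\lfloor M/2\rfloor/(10M)\ge\frac1{30}$. The remaining odds, including the expert's, sum to at most $2$. Hence $W_t\ge\frac1{61}$, and an entry to corridor $i$ puts $t$ in $\mathcal V$. Summing over the targets,
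$$\mathbb E\bigl[W_t\mathbf 1\{t\in\mathcal V\}\bigr]\ge\sum_{i\text{ target}}\frac12\cdot\frac1{61}\cdot\frac{\nu_i}4\ge\frac1{976}.$$
The middle term of (3) is therefore at least $\xi N/976\ge c_1\sqrt{M\Delta\log M}$, where $c_1>0$ is absolute and does not depend on $C_0$. We conclude that
$$\mathcal C_M(H)\ge M\Delta-6M-M(\log^\star\Delta-\log^\star M)+c_1\sqrt{M\Delta\log M}.$$
If $\Delta\le e^M$, then $M(\log^\star\Delta-\log^\star M)\le M$. Otherwise $M<\log\Delta$, and this term is at most $(\log\Delta)\log^\star\Delta\le\frac{c_1}2\sqrt\Delta$ for large $C_0$. Since $M\log M\ge1$, the claim follows with $c=c_1/2$. □

## C PROOFS OF THE UPPER BOUNDS AND THE MAIN THEOREMS

We allow any refresh interval $L\le H$. Freezing for the whole episode is the case $L=H$. We use convexity of $\mathsf h^2$, data processing, and $\mathrm{KL}\ge2\mathsf h^2$ without further comment.

### C.1 Thresholds and information budgets

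Number the batches of all episodes consecutively. Let $w_b$ and $r_b$ be the weights and odds used in batch $b$, and put
$$d_i(s)=\mathsf h^2\bigl(\pi^\star(\cdot\mid s),\pi^i(\cdot\mid s)\bigr),\qquad D_b(i)=\sum_{h\in b}d_i(s_h)\le L .$$
Let $\mathcal G_b$ be generated by everything before batch $b$, together with that batch's states and actions. Those actions do not depend on the batch's labels. Given $\mathcal G_b$, the labels are therefore independent expert draws, and
$$\mathbb E\bigl[\sqrt{r_{b+1}(i)}\mid\mathcal G_b\bigr]=\sqrt{r_b(i)}\prod_{h\in b}\bigl(1-d_i(s_h)\bigr)\le\sqrt{r_b(i)}\,e^{-D_b(i)}.\tag{4}$$
Write $\mathsf P_{b,i}=\bigotimes_{h\in b}\pi^i(\cdot\mid s_h)$ and $I_b=\mathrm{KL}\bigl(\mathsf P_{b,0}\,\|\,\sum_iw_b(i)\mathsf P_{b,i}\bigr)$.

Define thresholds
$$\kappa_0=1+\log M,\qquad\kappa_{j+1}=e^{\kappa_j}.$$
Each non-expert $i$ has a level $j_b(i)$, initially zero. If $D_b(i)>\kappa_{j_b(i)}$, the candidate is *promoted* in batch $b$, and $j_{b+1}(i)=j_b(i)+1$. Otherwise its level stays the same. Levels are a device of the analysis and do not affect the learner. The evidence below the thresholds is measured by
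$$U_b=\sum_{i=1}^M\sqrt{w_b(i)}\,\min\{D_b(i),\kappa_{j_b(i)}\}.$$

**Lemma 9 (Budgets).**

*(a) On every history, each candidate is promoted at most $\Delta_L+2$ times. For $M=1$, it is promoted at most $\log^\star L$ times.*

*(b) Let $\beta_j=\kappa_j\exp(-\sum_{l<j}\kappa_l)$. For all $i\ge1$ and $j\ge0$,*
$$\mathbb E\sum_b\mathbf 1\{j_b(i)=j\}\sqrt{r_b(i)}\,\min\{D_b(i),\kappa_j\}\le\tfrac85\beta_j .$$

*(c) $\mathbb E\sum_bU_b\le11M$.*

*(d) $\mathbb E\sum_bI_b\le\log B$.*

*Proof.* (a) Since $\kappa_1=eM$, we have $\log^\star\kappa_j\ge\log^\star M+j-1$ for $j\ge1$. At $j=\Delta_L+2$ this exceeds $\log^\star L$. Then $\kappa_j>L$, and no further promotion is possible. For $M=1$, use $\log^\star\kappa_j=j+1$.

(b) For $\kappa\ge1$ and $D\ge0$,
$$\min\{D,\kappa\}\le\kappa\min\{D,1\}\le\tfrac85\kappa(1-e^{-D}).\tag{5}$$
Write $x_b=\sqrt{r_b(i)}$. Let $\sigma$ be the first batch with $j_b(i)=j$, which is a stopping time for $(\mathcal G_b)$. Telescoping (4) from $\sigma$ gives
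$$\mathbb E\sum_{b\ge\sigma}x_b\bigl(1-e^{-D_b(i)}\bigr)\le\mathbb E\bigl[x_\sigma\mathbf 1\{\sigma<\infty\}\bigr].$$
By (4), $x_b\exp(\sum_{b'<b}D_{b'}(i))$ is a nonnegative supermartingale that starts at one. At time $\sigma$, the sum in its exponent is at least $\sum_{l<j}\kappa_l$. Optional stopping bounds the right side of the last display by $\exp(-\sum_{l<j}\kappa_l)$. Now apply (5).

(c) For $j\ge1$, the identity $\kappa_j=e^{\kappa_{j-1}}$ gives $\beta_j=\exp(-\sum_{l<j-1}\kappa_l)\le e^{-(j-1)}$. Since $w_b(i)\le r_b(i)$, part (b) shows that the positive levels contribute at most $\frac85M/(1-e^{-1})<2.6M$.

At level zero we use the fact that the candidates share their weight. Let
$$\Phi_b=\log\sum_{i=0}^M\sqrt{r_b(i)}\ge0,\qquad v_b(i)=\frac{\sqrt{w_b(i)}}{\sum_{l=0}^M\sqrt{w_b(l)}}\ge\sqrt{\frac{w_b(i)}B}.$$
Jensen's inequality, (4), and $-\log(1-x)\ge x$ give
$$\mathbb E[\Phi_b-\Phi_{b+1}\mid\mathcal G_b]\ge\sum_{i\ge1}v_b(i)\bigl(1-e^{-D_b(i)}\bigr).$$
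Telescope from $\Phi_1=\log B$ and apply (5). Level zero contributes at most
$$\tfrac85\kappa_0\sqrt B\log B\le\tfrac85\sqrt{2M}\,(1+\log M)^2<8.2M,$$
because $(1+x)^2e^{-x/2}\le16e^{-3/2}$ for $x\ge0$.

(d) Bayes' rule gives $\mathbb E[\log w_{b+1}(0)-\log w_b(0)\mid\mathcal G_b]=I_b$. Telescope from $\log w_1(0)=-\log B$, using $w_b(0)\le1$. □

### C.2 From the joint label law to its marginals

The budget $\log B$ concerns whole label vectors, whereas the learner acts on their marginals. Passing to one marginal at a time loses a factor $L$. The next lemma avoids that factor at the price of a term quadratic in the evidence.

**Lemma 10 (Marginals of a mixture of products).** *Let $\mathsf P_i=\bigotimes_hp_{i,h}$, for $0\le i\le M$, be product laws on a finite product of finite sets. For a probability vector $w$, put $\bar{\mathsf P}=\sum_iw_i\mathsf P_i$ and $\bar p_h=\sum_iw_ip_{i,h}$. Define*
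$$S=\sum_h\mathsf h^2(p_{0,h},\bar p_h),\qquad D_i=\sum_h\mathsf h^2(p_{0,h},p_{i,h}),\qquad V=\Bigl(\sum_iw_iD_i^2\Bigr)^{1/2}.$$
*Then $S\le V$ and $S\le\max\{2\,\mathrm{KL}(\mathsf P_0\|\bar{\mathsf P}),\ 32V^2\}$.*

*Proof.* Convexity gives $S\le\sum_iw_iD_i\le V$.

Write $pf$ for the integral of $f$ against $p$, and read $0/0$ as $0$. For any two laws $p,q$, the sum $\sum(p-q)^2/(p+q)$ lies between $2\mathsf h^2(p,q)$ and $4\mathsf h^2(p,q)$. By Cauchy–Schwarz,
$$(qf-pf)^2\le4\mathsf h^2(p,q)\,(pf^2+qf^2).\tag{6}$$

Let $f_h=(\bar p_h-p_{0,h})/(\bar p_h+p_{0,h})\in[-1,1]$, and put
$$\delta=\sum_h(\bar p_h-p_{0,h})f_h=\sum_h(\bar p_h+p_{0,h})f_h^2\ \in\ [2S,4S].$$
Consider the statistic $T(a)=\sum_h\bigl(f_h(a_h)-p_{0,h}f_h\bigr)$, and let $m_i=\mathsf P_iT$. Then $m_0=0$ and $\bar{\mathsf P}T=\delta$. Independence under $\mathsf P_i$ gives $\mathsf P_iT^2\le m_i^2+\sum_hp_{i,h}f_h^2$. Hence
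$$\mathsf P_0T^2+\bar{\mathsf P}T^2\le\delta+\sum_iw_im_i^2 .$$

Apply (6) in each coordinate, and then Cauchy–Schwarz across coordinates:
$$m_i^2\le4D_i\sum_h(p_{0,h}+p_{i,h})f_h^2\le4D_i(3\delta+4D_i).$$
The second step uses $p_{i,h}\le2p_{0,h}+2(\sqrt{p_{i,h}}-\sqrt{p_{0,h}})^2$ and $|f_h|\le1$. Since $\delta\le4V$ and $\sum_iw_iD_i\le V$, we obtain $\sum_iw_im_i^2\le64V^2$.

Finally, (6) applied to $T$ gives
$$\delta^2\le4\mathsf h^2(\mathsf P_0,\bar{\mathsf P})\,(\delta+64V^2).$$
So either $\delta\le64V^2$ or $\delta\le8\mathsf h^2(\mathsf P_0,\bar{\mathsf P})\le4\,\mathrm{KL}(\mathsf P_0\|\bar{\mathsf P})$. The claim follows from $S\le\delta/2$. □

### C.3 Charging a stopped episode with coefficient one

Fix round $t$. Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given the earlier rounds. Let $\mathcal F_h$ be generated by the states, actions, and labels through step $h$, together with $s_{h+1}$ when $h<H$. The learner's action law $\mu_{t,h}$ at step $h$ is $\mathcal F_{h-1}$-measurable. So are
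$$e_h=\mathsf h^2\bigl(\pi^\star(\cdot\mid s_h),\mu_{t,h}\bigr)\qquad\text{and}\qquad S_h=e_1+\dots+e_h .$$
Set $S_0=0$.

**Lemma 11 (Stopped comparison).** *Let $\tau\in\{0,\dots,H\}$ be a stopping time, let $\mathcal E=\{\tau<H\}$, and let $\varepsilon>0$. Then:*

*(a) $\ell_t\le4\,\mathbb E_tS_H$;*

*(b) $\ell_t\le(1+\varepsilon)\mathbb P_t(\mathcal E)+(4+2/\varepsilon)\,\mathbb E_tS_\tau$;*

*(c) $\ell_t\le(1+\varepsilon)\mathbb P_t(\mathcal E)+4\,\mathbb E_tS_\tau+9\,\mathbb E_t\psi(S_\tau)$, where $\psi(x)=\min\{x/\varepsilon,\,2\sqrt x\}$.*

*Proof.* Put $Y_h=\sqrt{\pi^\star(a_h\mid s_h)/\mu_{t,h}(a_h)}$ and $Z_h=Y_1\cdots Y_h$, with $Z_0=1$. The expert always has positive weight, so
$$\mathbb E_t[Y_h\mid\mathcal F_{h-1}]=1-e_h,\qquad \mathbb E_t[Y_h^2\mid\mathcal F_{h-1}]=1 .$$
The variable $Z_H^2$ is the density of the labeled episode with expert actions, relative to the learner's labeled episode. Discarding the labels gives $\ell_t\le1-\mathbb E_tZ_H$.

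Let $\varphi(z)=(2-z)_+^2$, which is convex and nonincreasing. For $0\le z\le2$,
$$\mathbb E_t[\varphi(zY_h)\mid\mathcal F_{h-1}]\le\mathbb E_t[(2-zY_h)^2\mid\mathcal F_{h-1}]=\varphi(z)+4ze_h\le\varphi(z)+8e_h .$$
For $z>2$, the same final bound follows from $\varphi(zY_h)\le\varphi(2Y_h)$. Thus $\varphi(Z_h)-8S_h$ is a supermartingale. Since $\varphi(z)\ge1+2(1-z)$ and $Z_h^2$ is a martingale, every stopping time $\sigma\le H$ satisfies
$$\mathbb E_t(Z_\sigma-1)^2=2(1-\mathbb E_tZ_\sigma)\le8\,\mathbb E_tS_\sigma.\tag{7}$$
Taking $\sigma=H$ proves (a).

Next, $Z_H\ge Z_\tau(1-\mathbf 1_{\mathcal E})$. Together with (7), this gives
$$\ell_t\le4\,\mathbb E_tS_\tau+\mathbb P_t(\mathcal E)+\mathbb E_t[(Z_\tau-1)\mathbf 1_{\mathcal E}].\tag{8}$$
By Cauchy–Schwarz and (7), the last term is at most
$$\sqrt{8\,\mathbb P_t(\mathcal E)\,\mathbb E_tS_\tau}\le\varepsilon\,\mathbb P_t(\mathcal E)+(2/\varepsilon)\,\mathbb E_tS_\tau .$$
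This proves (b).

For (c), fix $\lambda>0$ and let $\sigma=\min\{\tau,\max\{h:S_h\le\lambda^2\}\}$. This is a stopping time because $S$ is predictable and nondecreasing. It equals $\tau$ when $S_\tau\le\lambda^2$, and always $S_\sigma\le\min\{S_\tau,\lambda^2\}$. Chebyshev's inequality and (7) give
$$\mathbb P_t(Z_\tau-1>\lambda)\le\mathbb P_t(S_\tau>\lambda^2)+8\lambda^{-2}\,\mathbb E_tS_\sigma\le9\,\mathbb E_t\min\{1,S_\tau/\lambda^2\}.$$
The last term of (8) is at most $\varepsilon\,\mathbb P_t(\mathcal E)+\int_\varepsilon^\infty\mathbb P_t(Z_\tau-1>\lambda)\,d\lambda$. Since $\int_\varepsilon^\infty\min\{1,x/\lambda^2\}\,d\lambda\le\psi(x)$, part (c) follows. □

### C.4 Summing over episodes

**Proposition 12 (Cumulative upper bounds).** *For every instance with refresh interval $L$, the total loss $\mathcal L=\sum_{t\ge1}\mathbb E\ell_t$ satisfies:*

*(a) $\mathcal L\le2L\log B$;*

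*(b) $\mathcal L\le M(2\Delta_L+70)$;*

*(c) $\mathcal L\le M(\Delta_L+2)+2\sqrt{18M(\Delta_L+2)\log B}+1232M$;*

*(d) $\mathcal L\le\log^\star L+18$ when $M=1$.*

*Proof.* (a) For $h\in b$, the law $\mu_{t,h}$ is a marginal of $\sum_iw_b(i)\mathsf P_{b,i}$. Hence $e_h\le I_b/2$. Apply Lemma 11(a) and Lemma 9(d).

*The stopping rule.* For the other parts, stop each episode just before its first threshold crossing. Precisely, let $\tau+1$ be the first step $h$ at which some candidate $i$ satisfies
$$\sum_{h'\in b,\ h'\le h}d_i(s_{h'})>\kappa_{j_b(i)},$$
where $b$ is the batch containing $h$. Set $\tau=H$ if there is no such step. The condition at step $h$ is $\mathcal F_{h-1}$-measurable, so $\tau$ is a stopping time.

The event $\mathcal E_t=\{\tau<H\}$ occurs exactly when round $t$ contains a promotion. Lemma 9(a) gives
$$\sum_t\mathbf 1_{\mathcal E_t}\le M(\Delta_L+2).\tag{9}$$

For each batch $b$ of the episode, put $S^{(b)}=\sum_{h\in b,\,h\le\tau}e_h$. Then $S_\tau=\sum_bS^{(b)}$. On each realization, apply Lemma 10 to the action laws at the steps $h\in b$ with $h\le\tau$. On those steps, candidate $i$ has $D_i\le\min\{D_b(i),\kappa_{j_b(i)}\}$, so $V\le\sum_i\sqrt{w_b(i)}\,D_i\le U_b$. The divergence on those coordinates is at most $I_b$. Therefore
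$$S^{(b)}\le U_b,\qquad S^{(b)}\le\max\{2I_b,\,32U_b^2\}.\tag{10}$$

(b) Use Lemma 11(b) with $\varepsilon=1$. By (9), (10), and Lemma 9(c), we get $\mathcal L\le2M(\Delta_L+2)+66M$.

(c) The function $\psi$ is increasing, concave, and zero at zero, so it is subadditive. By (10),
$$\psi(S_\tau)\le\sum_b\bigl(2I_b/\varepsilon+12U_b\bigr),$$
where the sum runs over the batches of the episode. Lemma 11(c), (9), and Lemma 9(c,d) give
$$\mathcal L\le(1+\varepsilon)M(\Delta_L+2)+\frac{18\log B}\varepsilon+(4+108)\cdot11M .$$
Minimize over $\varepsilon>0$.

(d) If the single non-expert starts an episode at level $j$, use Lemma 11(b) with $\varepsilon=2^{-j}$. For each $j$, at most one episode starts at level $j$ and contains a promotion. By Lemma 9(a), the terms $(1+\varepsilon)\mathbf 1_{\mathcal E_t}$ thus sum to at most $\log^\star L+2$.

Every batch that has a step $h\le\tau$ is still at level $j$. For such a batch, convexity and $r/(1+r)\le\sqrt r/2$ give
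$$S^{(b)}\le\tfrac12\sqrt{r_b(1)}\,\min\{D_b(1),\kappa_j\}.$$
By Lemma 9(b), the remaining terms sum in expectation to at most $\frac85\sum_{j\ge0}(2+2^j)\beta_j$. Here $\beta_0=\beta_1=1$ and $\beta_2=e^{-1}$, while $\beta_{j+1}\le e^{-e}\beta_j\le\beta_j/15$ for $j\ge2$. Hence
$$\sum_{j\ge0}(2+2^j)\beta_j\le3+4+\frac6e\cdot\frac{15}{13}<10 .$$
The total is at most $\log^\star L+2+16$. □

### C.5 Proofs of the main theorems

*Proof of Theorem 1.* The upper bound is Proposition 12(a,b) with $L=H$. If $\Delta_H\le3$, then $\Gamma_H\le4\min\{M,H\log B\}$, and Proposition 7 gives $\mathcal C_M(H)\ge\Gamma_H/288$. If $\Delta_H\ge4$, Proposition 6 gives $\mathcal C_M(H)\ge M(1+\Delta_H)/5\ge\Gamma_H/5$. □

*Proof of Theorem 2.* Part (a) follows from Proposition 6, Proposition 12(d), and $\ell_t\le1$. The lower bound in part (b) is Proposition 8. For $M=1$, the upper bound follows from part (a). For $M\ge2$, we have $\log B\le2\log M$ and $\log B\le M$, so
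$$2\sqrt{18M(\Delta_H+2)\log B}\le12\sqrt{M\Delta_H\log M}+12M .$$
Now apply Proposition 12(c). □

*Proof of Theorem 3.* Proposition 12 holds for every $L$, so the upper bounds follow as above. For the lower bounds, take the constructions of Appendix B with horizon $L$, and spend the remaining $H-L$ steps in the sink. Every informative step lies in the first batch. The posterior process and the losses are therefore those of frozen mixing at horizon $L$. □

*Proof of Theorem 4.* Couple the learner to the deterministic expert until their actions first differ. The return gap is at most the probability that this happens. At step $h$, the conditional probability of a non-expert action is $1-(1-e_h)^2\le2e_h$. With $\tau$ as in the proof of Proposition 12,
$$J(\pi^\star)-J(\mu_t)\le\min\bigl\{2\,\mathbb E_tS_H,\ \ \mathbb P_t(\mathcal E_t)+2\,\mathbb E_tS_\tau\bigr\}.$$
By $e_h\le I_b/2$ and Lemma 9(d), the first expression sums in expectation to at most $H\log B$. By (9), (10), and Lemma 9(c), the second sums to at most $M(\Delta_H+24)$. Both upper bounds follow.

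The experts in Propositions 6 and 7 are deterministic, and those proofs count only loss incurred in corridors. Give reward one for action $0$ at the last state of each corridor. In the ladder instance, also give reward one for either action at initial state $0$. All other rewards are zero. The expert's return is then one, and the conditional return gap in corridor $i$ is
$$1-(1-\theta w_t(i))^H\ge g_t(i).$$
Both propositions therefore hold for $\mathcal R_M(H)$, and they combine as in the proof of Theorem 1. □

## D SCOPE AND REMAINING QUESTIONS

The results assume a finite class containing the expert, a uniform prior, clean labels at all visited states, and untempered updates. They describe worst cases. The constants are not optimized, and the second-order term is an asymptotic effect that would be invisible at practical horizons.

For $M\ge2$, the laws take a supremum over the number of rounds. The ladder uses initial states with widely separated probabilities and may need many rounds to incur its loss. We have not determined $\mathrm{CUM}_M(n,H)$ at every finite $n$, as Theorem 2(a) does for two policies.

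The exact coefficient of $\sqrt{M\Delta_H\log M}$ remains open. So does the uniform law for tempered updates with more than two policies.
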